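# Direct Replies in Unweighted Plurality Voting: Short Proofs of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main convergence theorems of Meir, Polukarov, Rosenschein and Jennings for iterative Plurality voting. There are $m$ candidates, any number of fixed votes, and $n$ unweighted voters with strict preferences who move one at a time. A *direct reply* is an improving move in which the voter votes for a new winner. We show that (a) under lexicographic tie-breaking, every path of direct replies, from any state, reaches a Nash equilibrium within $(m^2-1)n$ steps; and (b) under randomized tie-breaking, some path of direct replies leads from any state to a Nash equilibrium. Part (b) assumes that preferences over tied sets are strict partial orders satisfying the Gärdenfors and responsiveness axioms, as expected-utility preferences do. Both proofs come from one observation: it is easier to track the scores after one vote has been deleted from the winner.

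## 1 Introduction

A standard way to prove that improvement dynamics converge is to exhibit a potential, that is, a function that rises at every step [Monderer and Shapley, 1996]. In *iterative voting*, where voters take turns revising their ballots after seeing the current result, the natural function to try is the score of the winner. It fails even for Plurality: a voter may abandon the winner and elect someone else with a lower score.

Meir, Polukarov, Rosenschein and Jennings [2016], henceforth MPRJ, proved that unweighted Plurality nevertheless converges under direct replies. With lexicographic tie-breaking this happens for every order of voters. With randomized tie-breaking it happens for some choice of voters and replies.

This paper shows that a small correction repairs the natural approach. Delete one vote from the winner, and call the result the *reduced score vector*. Its largest entry never decreases under a direct reply, and neither does its sum of squares. The first fact yields the lexicographic theorem, and the second yields the randomized one.

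### 1.1 Related work

Iterative Plurality was introduced by Meir et al. [2010], who proved convergence of direct best replies under lexicographic tie-breaking. MPRJ extended this to all direct replies, with a bound of $m^2n^2$ steps. Their theorem on randomized tie-breaking also appears in [Meir, 2016], and [Meir, 2017] surveys the area. Our references to MPRJ and their proofs are to the arXiv version.

**Lexicographic tie-breaking.** MPRJ show that a losing candidate who is deserted never wins again. They do so by proving two invariants through a joint induction with a case analysis. Their first invariant is essentially a lower bound on our function $\Phi$, and is the closest precursor of our argument. Reyhani and Wilson [2012] show that the set of potential winners never grows under direct best replies (see also the account of Kavner and Xia [2021]). For those replies they obtain an $O(mn)$ bound, which we do not reprove. Meir [2015] rules out cycles in a model with uncertainty by examining the lowest score on a cycle. Obraztsova et al. [2015] give general sufficient conditions for restricted dynamics to converge.

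**Randomized tie-breaking.** The proof of MPRJ relies on a separate theorem about convergence from the truthful state, and on a lemma about candidates who trail by two votes. It then passes to games with fewer candidates, and increases the number of truthful voters through five cases, two of which have subcases.

**Borrowed ideas.** Splitting steps according to whether the mover leaves the winner is due to Meir et al. [2010]. So is the observation that, with a single winner, such a mover climbs her own ranking. Lemma 1 is a variant of lemmas of MPRJ, and both examples below are theirs. The sum of squared scores is akin to the potential of Rosenthal [1973] for congestion games. For the general connection between weak acyclicity and potentials, see [Milchtaich, 2026].

### 1.2 Contribution and structure

The contribution is the pair of proofs, which use no outside results. Section 2 defines the model and states the identity on which both rest. Section 3 proves the lexicographic theorem with an explicit potential, checked on a single step. The bound $(m^2-1)n$ is a by-product. Section 4 proves the randomized theorem by showing that an extremal reachable state is at most one step away from an equilibrium. Section 5 concludes.

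## 2 Preliminaries

We write $\mathbf e_c$ for the unit vector of candidate $c$, $\max\mathbf v$ for the largest entry of $\mathbf v$, and $\|\mathbf v\|^2$ for the sum of its squared entries. For a set $X$, we abbreviate $X\cup\{x\}$ to $X+x$ and $X\setminus\{x\}$ to $X-x$.

### 2.1 Voting rules

Let $C$ be a set of $m\ge2$ candidates, and let there be $n\geq 1$ voters of unit weight. A *state* $\mathbf a=(a_1,\dots,a_n)\in C^n$ lists their votes. Its *score vector* is
$$\mathbf s=\hat{\mathbf s}+\sum_{i=1}^n\mathbf e_{a_i},$$
where $\hat{\mathbf s}$ is an arbitrary vector of nonnegative integers counting the fixed votes. The *outcome* $f(\mathbf a)$ is the set of candidates of maximal score, called the *winners*.

Under *randomized* tie-breaking, $f^{PR}$, the outcome is this set, from which one candidate is eventually drawn.

Under *lexicographic* tie-breaking, $f^{PL}$, we first add the fractions $\frac{m-1}{m},\dots,\frac1m,0$ to the entries of $\hat{\mathbf s}$, in order of priority. The scores in any state are then distinct multiples of $1/m$, and there is a single winner.

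### 2.2 Incentives

Each voter $i$ has a strict linear order $\succ_i$ on $C$. Let $r_i(c)\in\{0,\dots,m-1\}$ be the number of candidates she ranks below $c$, and put
$$R(\mathbf a)=\sum_{i=1}^n r_i(a_i).$$

We identify $c$ with $\{c\}$. For $f^{PR}$, we assume that $\succ_i$ extends to a strict partial order on nonempty sets of candidates, such that:

- **(G)** if $x$ is $i$'s favorite in $X$ and $X\ne\{x\}$, then $\{x\}\succ_i X$;
- **(R)** if $x\succ_i y$ and $x,y\notin X$, then $X+x\succ_i X+y$.

These are parts of the axioms of Gärdenfors [1976] and of responsiveness [Roth, 1985], both of which MPRJ assume. They hold, in particular, when sets are compared by average utility.

A *better reply* of $i$ is a change of her vote that leads to an outcome she strictly prefers. It is a *best reply* if she has no further better reply afterwards. It is *direct* if her new vote goes to a winner of the new state. A *Nash equilibrium* (NE) is a state in which nobody has a better reply.

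### 2.3 Iterative games

At each step, one voter plays a better reply. We use the terminology of MPRJ and Kukushkin [2011]. A rule is:

- *FDRP* (finite direct reply property) if every path of direct replies is finite;
- *order-free acyclic* if one can prescribe a better reply to each voter, whenever she has one, so that play terminates for every order of voters;
- *weak-FDRP* if from every state some path of direct replies reaches an NE.

Each property must hold for all preferences. The last one is equivalent to the existence of a scheduler of direct replies that converges from every state: let it always follow a shortest path to an NE.

The following lemma holds for both rules. It implies that a state without direct replies is an NE.

**Lemma 1.** *A voter $i$ who has a better reply has a best reply $b$ that is her favorite among the resulting winners. In particular, $b$ is direct. If the current outcome is a single candidate $w$, then $b\succ_i w$.*

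*Proof.* A best reply $b'$ exists, since $\succ_i$ is a strict partial order on a finite set. Let $X$ be its outcome, and let $b$ be $i$'s favorite in $X$. If $b\ne b'$, then moving her vote on from $b'$ to $b$ makes $b$ the only winner. This cannot be an improvement, so $X=\{b\}$ by (G). Thus in any case a vote for $b$ yields $X$, and is a best reply. The last claim follows from $\{b\}\succeq_i X\succ_i\{w\}$. ∎

**Reduced scores.** Suppose that voter $i$ changes her vote from $a_i$ to $b$, turning $\mathbf a,\mathbf s$ into $\mathbf a',\mathbf s'$. The other votes are unchanged, so
$$\mathbf s'-\mathbf e_b=\mathbf s-\mathbf e_{a_i}.\tag{1}$$
If the step is direct, then $b$ is a winner of $\mathbf a'$. Hence a direct reply replaces the reduced score vector $\mathbf s-\mathbf e_w$, where $w$ is an old winner, by $\mathbf s-\mathbf e_{a_i}$.

## 3 Order-Free Acyclicity: Lexicographic Tie-Breaking

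The theorem below is Theorem 5 of MPRJ, with $(m^2-1)n$ in place of $m^2n^2$.

**Theorem 2.** *For unweighted voters with strict preferences and any $\hat{\mathbf s}$, the rule $f^{PL}$ is FDRP. Every path of direct replies has at most $(m^2-1)n$ steps, and can be extended unless it ends in an NE. In particular, $f^{PL}$ is order-free acyclic.*

*Proof.* For a state $\mathbf a$ with winner $w$, define
$$\Phi(\mathbf a)=\max(\mathbf s-\mathbf e_w),\qquad P(\mathbf a)=m(m-1)\,\Phi(\mathbf a)+R(\mathbf a).$$
Let voter $i$ play a direct reply $b$, so that $b\succ_i w$. By (1), $\Phi(\mathbf a')=\max(\mathbf s-\mathbf e_{a_i})$.

- If $a_i=w$, then $\Phi$ is unchanged and $R$ rises by at least $1$.
- If $a_i\ne w$, then $\Phi(\mathbf a')=s(w)\ge\Phi(\mathbf a)+\frac1m$. Also, $R$ falls by at most $m-2$, because $r_i(b)\ge1$.

In both cases $P$ rises by at least $1$.

It remains to bound the total rise. Initially $\Phi\ge\max\hat{\mathbf s}-1$. After any step $\Phi\le\max\hat{\mathbf s}+n-1$, since $\mathbf s-\mathbf e_{a_i}$ is $\hat{\mathbf s}$ plus $n-1$ votes. As $0\le R\le(m-1)n$, the total rise of $P$ is at most
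$$m(m-1)n+(m-1)n=(m^2-1)n.$$
The remaining assertions follow from Lemma 1. ∎

The restriction to direct replies cannot be dropped.

**Example 3** (MPRJ, Section 4.1). Take candidates $a,b,c$, in this order of priority, with one fixed vote for $a$. Let $a\succ_1b\succ_1c$ and $c\succ_2b\succ_2a$. The following is a cycle of better replies, with winners in braces and movers above the arrows:
$$(b,c)\{a\}\xrightarrow{2}(b,b)\{b\}\xrightarrow{1}(c,b)\{a\}\xrightarrow{2}(c,c)\{c\}\xrightarrow{1}(b,c)\{a\}.$$
The steps of voter 1 are indirect, and the first of them lowers $\Phi$ from $5/3$ to $4/3$. ◇

## 4 Weak Acyclicity: Randomized Tie-Breaking

When ties are possible, a voter may gain by leaving her favorite winner in order to make another winner unique. Such a step lowers $R$, and it can create cycles.

**Example 4** (MPRJ, Section 4.3). There are no fixed votes. Three voters compare sets by average utility, and their utilities for $(a,b,c,x)$ are $(7,3,0,4)$, $(0,7,3,4)$ and $(3,0,7,4)$. Consider the cycle
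$$(a,b,x)\xrightarrow{2}(a,x,x)\xrightarrow{3}(a,x,c)\xrightarrow{1}(x,x,c)\xrightarrow{2}(x,b,c)\xrightarrow{3}(x,b,x)\xrightarrow{1}(a,b,x).$$
At the first step, the votes $a,b,c,x$ give the mover $0,\frac{11}3,\frac73,4$. At the second they give $3,\frac73,\frac{14}3,4$. The other steps are images of these two under the cyclic symmetry of the game. Every step is therefore the mover's only better reply, and $f^{PR}$ is not order-free acyclic. ◇

A suitable choice of steps always escapes such cycles. This is the main theorem of Section 5.1 of MPRJ.

**Theorem 5.** *For unweighted voters whose preferences are as in Section 2.2, and any $\hat{\mathbf s}$, the rule $f^{PR}$ is weak-FDRP.*

*Proof.* For a state $\mathbf a$, define
$$\Psi(\mathbf a)=\|\mathbf s-\mathbf e_w\|^2=\|\mathbf s\|^2-2s(w)+1,$$
which is the same for every winner $w$. By (1), a direct reply of voter $i$ changes $\Psi$ by
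$$\|\mathbf s-\mathbf e_{a_i}\|^2-\|\mathbf s-\mathbf e_w\|^2=2\big(s(w)-s(a_i)\big).$$
This is zero if $a_i$ is a winner, and positive otherwise.

Fix an initial state. Among the states reachable from it by zero or more direct replies, choose $\mathbf a$ to maximize $\Psi$ and, subject to that, $R$. This choice has two consequences.

- **(A)** At $\mathbf a$, and after any direct reply from $\mathbf a$, every voter who has a better reply is voting for a winner. Otherwise Lemma 1 would give her a direct reply that raises $\Psi$ above its maximum.
- **(B)** At $\mathbf a$, no voter has a direct reply that she ranks above her current vote. Such a reply would raise $R$ without lowering $\Psi$.

If $\mathbf a$ is an NE, we are done. Otherwise, let some voter $i$ play a reply $b$ as in Lemma 1, leading to $\mathbf a'$. We show that $\mathbf a'$ is an NE. Let $W=f(\mathbf a)$, and let $h$ be the winning score at $\mathbf a$.

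*The step breaks a tie.* We have $a_i\in W$ by (A), and $a_i\succ_i b$ by (B). The last claim of Lemma 1 then excludes $W=\{a_i\}$, so $|W|\ge2$. If $b\notin W$, the new outcome would be $W-a_i+b$, which $i$ ranks below $W$ by (R). Hence $b\in W$, and at $\mathbf a'$ candidate $b$ is the only winner, with score $h+1$.

*Nobody can respond.* Suppose that voter $j$ has a better reply at $\mathbf a'$. By Lemma 1, she has a direct reply $c$ with $c\succ_j b$. Since $i$ has just played a best reply, $j\ne i$. Thus $a_j=a'_j=b$ by (A). When $j$ leaves $b$, it keeps a score of $h$. As $c$ then becomes a winner, $s(c)\ge s'(c)\ge h-1$.

Now return to $\mathbf a$, and let $x$ be $j$'s favorite in $W+c$. Note that $x\succ_j b=a_j$.

- If $x\in W$, then voting for $x$ yields $\{x\}$, which $j$ prefers to $W$ by (G).
- If $x\notin W$, then $x=c$ has score $h-1$. Voting for it yields $W-b+c$, which $j$ prefers to $W$ by (R).

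In either case $x$ is a direct reply of $j$ at $\mathbf a$, contradicting (B). ∎

## 5 Conclusions and Future Work

For unweighted Plurality, both convergence theorems follow from identity (1), by measuring the reduced score vector in two ways.

| Tie-breaking | Function of $\mathbf s-\mathbf e_w$ | Conclusion, from any state |
|---|---|---|
| Lexicographic | largest entry | every path of direct replies converges, within $(m^2-1)n$ steps |
| Randomized, with (G) and (R) | sum of squares | some path of direct replies converges |

**Future directions.** Two questions left open by MPRJ are not answered by these arguments.

1. Is weighted Plurality with lexicographic tie-breaking weak-FDRP? With weights, the amount deleted in (1) depends on the mover, so the reduced score vector is no longer determined by the state.
2. Under randomized tie-breaking, does some path of *best* replies lead from every state to an NE? The reply $x$ at the end of the proof of Theorem 5 is direct, but it need not be a best reply.
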